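# Chains of Command under Low Turnout: A Quantitative Arrow Theorem with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Tamuz showed that when ties are allowed, the transitive rules satisfying Independence of Irrelevant Alternatives (IIA) are exactly certain hierarchies, which they call clerical-dictatorial. Under a fixed distribution of ballots, only the top few ranks of a hierarchy are likely to be consulted. When most voters abstain, arbitrarily long chains of command matter, and a transitive rule can respond to the votes on every pair although no single voter is likely to affect it. We ask whether low turnout creates any other way of making paradoxes rare.

We show that it does not, provided that voters are independent and that a voter who turns out ranks each triple in each of the thirteen possible ways with probability at least $\alpha$. If an IIA rule is intransitive on a random triple with probability $\varepsilon$, then it differs from some clerical-dictatorial rule on a random pair with probability at most $C\varepsilon^c$. The constants depend only on $\alpha$. They do not depend on the turnout probabilities, the number of voters or the number of alternatives.

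## 1 Introduction

### 1.1 Arrow's Model and Chains of Command

A voting rule satisfies IIA if it compares two alternatives using only the voters' comparisons of those two. Arrow [3] proved that a transitive IIA rule which respects unanimity has a dictator. Wilson [15] described what remains of this conclusion without unanimity.

Mossel and Tamuz [14] completed the description for ballots with ties. A fixed opinion, the *cleric*, sorts the alternatives into classes. A class of three or more alternatives is either left tied or handed to a dictator, whose ties are passed to a further rule of the same kind. Each pair of alternatives thus has a chain of command, and is decided by the first member of the chain who is not indifferent.

### 1.2 What Happens when Almost Nobody Votes?

If ballots are drawn from a fixed distribution of full support, the $k$-th member of a chain is reached with probability exponentially small in $k$. Most of the structure found in [14] is then invisible.

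Abstention changes this. An abstainer is a voter who is indifferent between all the alternatives. Suppose that each of $n$ voters turns out with probability $1/n$, and that one chain containing all of them decides every pair. This rule is transitive, and each pair goes either way with constant probability. Yet redrawing any one ballot changes the outcome with probability at most $2/n$, and no rule that depends on $o(n)$ voters approximates it.

The known quantitative theory rests on the principle that rules with no influential voter are either close to trivial or produce paradoxes. At low turnout that principle is false. So which rules are almost transitive? Long chains are, but there are other candidates. For example, a rule could choose its dictator by some complicated function of who has expressed an opinion.

### 1.3 Earlier Quantitative Theorems

Kalai [9] proved the first quantitative Arrow theorem, for balanced rules and uniformly random strict ballots. Mossel [11] removed the balance assumption, and Keller [10] obtained a polynomial bound that is tight up to logarithmic factors. Mossel, Oleszkiewicz and Sen [13] treated any fixed distribution of full support on strict ballots.

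Mossel and Tamuz expected their characterization to be useful for a version with ties. One such version follows from work of Alekseev and Filmus [2, Theorem 1.10], for a fixed set of alternatives and a fixed distribution of full support on weak orders. It comes with no explicit rate, and the authors report a tower-type rate for the Boolean form of their argument.

In these results the bound depends on the distribution and on the number of alternatives. None of them applies as the turnout tends to zero, and we know of no earlier treatment of that regime.

### 1.4 A Robust Characterization

We prove that almost transitive rules are close to clerical-dictatorial ones at every turnout (Theorem 3.5). The bound is polynomial, and is independent of the numbers of voters and alternatives. Voters may have different turnout probabilities and different ballot distributions, and the rule need not be neutral, monotone or unanimous.

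We assume that voters are independent, and that those who turn out produce each pattern of ties and strict preferences on each triple with probability at least $\alpha$. For instance, if participants give the alternatives independent uniform ratings of one to five stars, then $\alpha=1/25$ for any number of alternatives. The assumption excludes electorates with only strict ballots, for which the theorem is false once abstention is allowed (Example 3.3). We do not try to optimize the exponent.

#### 1.4.1 Outline of the Proof

We first condition on the set of voters who turn out, and show that on each triple there is either a dictator or an essentially fixed verdict. This step uses Barberà's pivotal voters [4] together with reverse hypercontractivity, as in [11]. It also uses the "It Ain't Over Till It's Over" theorem [12], as in [2].

The dictator may depend on who turns out. The central step shows that it is nearly always the first participant in one fixed list. Reducing a sparse problem to dense ones and gluing the answers is the strategy of Dinur, Filmus and Harsha [7]. Here the object to be glued is an order, and we find it by an extremal argument in Border's polytope of winning probabilities [5]. Choosing the first element present is also the rule behind min-wise hashing [6].

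Finally we assemble the lists of different triples into one hierarchy. For this we use random pivots, in the spirit of [1].

## 2 Definitions

We use the following notation.

- $S$ is a finite set of at least three alternatives, and $V$ is a finite set of voters.
- A *ballot* is a weak order $w$ on $S$. We set $w(x,y)=1$, $0$ or $-1$ according as $x$ is above, tied with or below $y$. The *blank* ballot ties everything.
- A *configuration* is a tuple $R=(R_i)_{i\in V}$ of ballots. For a pair $e=xy$ we write $R^e=(R_i(x,y))_{i\in V}$.
- A *signed voter* is a pair $(i,\sigma)$ with $i\in V$ and $\sigma=\pm1$. As in [14], $0$ denotes an additional null voter.

**Definition 2.1.** An **IIA rule** is a family of functions $f_{xy}:\{-1,0,1\}^V\to\{-1,0,1\}$ with $f_{yx}(-a)=-f_{xy}(a)$. Its verdict on $e$ is $f_e(R^e)$. It has a **paradox** on $\{x,y,z\}$ if its verdicts there do not form a weak order. It is **transitive** if it never has a paradox.

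**Definition 2.2.** A rule is **null** if every $f_e$ is identically zero. It has **dictator** $(i,\sigma)$ if $f_e(a)=\sigma a_i$ for all $e$ and all $a$ with $a_i\ne0$. A pair $e$ is **open** if $f_e$ is neither identically $1$ nor identically $-1$.

**Definition 2.3** ([14]). A rule is **clerical-dictatorial** if it always adopts the strict comparisons of some fixed weak order, and on each indifference class of that order with at least three members, it is either null or has a dictator whose ties are decided by a clerical-dictatorial rule of the other voters. On classes with two members it is arbitrary.

The *lexicographic product* of a sequence of rules gives each pair its first nonzero verdict, or $0$ if there is none. A lexicographic product of transitive rules is transitive.

**Definition 2.4.** In an **$\alpha$-diverse electorate** the voters act independently. Voter $i$ turns out with probability $p_i\in[0,1]$ and then draws a ballot from a law $\nu_i$. Otherwise her ballot is blank. On every triple, $\nu_i$ gives each of the thirteen weak orders probability at least $\alpha$. We write $U$ for the set of voters who turn out.

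Let $\varepsilon(f)$ be the probability of a paradox on a uniformly random triple. Let $\operatorname{dist}(f,g)$ be the probability that $f$ and $g$ give different verdicts on a uniformly random pair.

**Definition 2.5.** A **chain** $L$ is a sequence of distinct voters, each with a sign.

- For $a\in\{-1,0,1\}^V$, let $L(a)=\sigma a_i$, where $(i,\sigma)$ is the first member of $L$ with $a_i\neq 0$. If there is none, let $L(a)=0$.
- $L[U]$ is the first signed member of $L$ who lies in $U$, or the null voter if there is none.
- The **depth** of $L$ is $D(L)=\mathbb P(U\cap L\ne\emptyset)$.

**Definition 2.6.** Let $a=R^e$. The pair $e$ **follows** $L$ with error $\delta$ if
$$\mathbb P\big(L(a)\ne0,\ f_e(a)\ne L(a)\big)\le\delta .$$
For $v\in\{-1,0,1\}$, it is **described by** $(L,v)$ with error $\delta$ if, except with probability $\delta$, $f_e(a)$ equals $L(a)$ when $L(a)\neq0$ and equals $v$ otherwise.

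The letters $C$ and $c$ denote positive constants that may change from line to line, with $c\le1$. They depend only on $\alpha$, or on $\beta$ in Sections 3.1 and 3.2.

## 3 The Theorem

We use two exact results.

**Theorem 3.1** (Wilson [15]; see also [14]). *Let $f$ be a transitive IIA rule. The relation "$f_{xy}$ takes some nonnegative value" is a weak order. If every pair is open, then $f$ is null or has a dictator.*

The open pairs are the ties of this weak order. Hence, on three alternatives, a transitive rule with two open pairs is null or has a dictator.

**Theorem 3.2** (Mossel and Tamuz [14]). *An IIA rule is transitive if and only if it is clerical-dictatorial.*

A robust version needs some assumption on the ballots, as two examples with three voters and three alternatives show.

**Example 3.3.** Let participants cast uniformly random strict ballots, with $p_1=p_2=1$ and $p_3=1/2$. On each pair, follow voter 1 if voter 3 is indifferent, and follow voter 2 otherwise. Voter 3 is indifferent on all pairs or on none, so $\varepsilon(f)=0$.

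**Example 3.4.** Let every voter approve a uniformly random set of alternatives, so that each ballot has at most two classes. Pairwise majority ranks the alternatives by their numbers of approvals, so again $\varepsilon(f)=0$.

By Theorem 3.1, a transitive rule on three alternatives is null, has a dictator, or keeps one alternative at the top or at the bottom. In both examples each of these possibilities fails with positive probability. Both rules are therefore at positive distance from every clerical-dictatorial rule.

Our result is the following.

**Theorem 3.5.** *For every $\alpha>0$ there are $C,c>0$ with the following property. For every $\alpha$-diverse electorate and every IIA rule $f$, there is a clerical-dictatorial rule $g$ with*
$$\operatorname{dist}(f,g)\le C\,\varepsilon(f)^c .$$

Conversely, $\varepsilon(f)\le3\operatorname{dist}(f,g)$ for every clerical-dictatorial $g$, since a paradox of $f$ requires a disagreement with $g$ on one of three pairs. A union bound gives a statement about the entire outcome.

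**Corollary 3.6.** *In an $\alpha$-diverse electorate, if the outcome of an IIA rule is a weak order with probability $1-\varepsilon$, then it equals the outcome of some fixed clerical-dictatorial rule with probability at least $1-C|S|^2\varepsilon^c$.*

The rest of this section proves Theorem 3.5.

### 3.1 Two Inequalities

The first inequality is due to Mossel, Oleszkiewicz and Sen. It involves no lower bound on the probabilities of atoms.

**Lemma 3.7.** *Let $(X_i,Y_i)$ be independent pairs of finitely valued random variables with $\mathbb P(Y_i=y\mid X_i)\ge\beta\,\mathbb P(Y_i=y)$ for all $i$ and $y$, where $0<\beta<1$. If the event $A$ depends on $X$ and the event $B$ on $Y$, then*
$$\mathbb P(A\cap B)\ge\big(\mathbb P(A)\mathbb P(B)\big)^{2/\beta}.$$

*Proof.* Let $T$ be the tensor product of the operators $(1-\beta)\mathrm{Id}+\beta\mathbb E$. By [13, Corollary 1.11], $\|Tg\|_q\ge\|g\|_p$ for positive $g$ whenever $q<p<1$ and $1-\beta\le(1-p)/(1-q)$. Take $p=\beta/2$ and $q=p/(p-1)$.

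The hypothesis lets us write $\mathbb E[g(Y)\mid X]=KTg$, where $K$ is a Markov kernel carrying the law of $X$ to that of $Y$. The reverse Hölder inequality and Jensen's inequality give
$$\mathbb E[h(X)g(Y)]\ge\|h\|_p\|KTg\|_q\ge\|h\|_p\|Tg\|_q\ge\|h\|_p\|g\|_p .$$
Let $h$ and $g$ tend to the indicators of $A$ and $B$. ∎

The *influence* of a coordinate on a function is the probability that the function is nonconstant in that coordinate when the others are drawn at random. The second inequality is a polynomial form of "It Ain't Over Till It's Over" [12]; compare [2, Theorem 3.2]. We need it for coordinates with different laws, so we include a proof. Its ingredients are those of Eldan, Wigderson and Wu [8].

**Lemma 3.8.** *For $0<\beta\le1/2$ there is $K$ such that the following holds for all $0<\eta\le1/2$. Let the $X_i$ be independent, each taking each of its values with probability at least $\beta$. Let $A$ be an event depending on $X$, with $\mathbb P(A)\ge\eta$ and all influences at most $\eta^K$. Let $J$ be independent of $X$ and contain each index independently with probability $1-\beta$. Then $\mathbb P(A\mid J,X_J)\ge\eta^K$ with probability at least $0.9$.*

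*Proof.* Reveal the coordinates at independent uniform times in $[0,1]$, and let $J_t$ be the set revealed by time $t$. Put
$$M_t=\mathbb P(A\mid J_t,X_{J_t}),\qquad \Delta_i^t=\mathbb P(A\mid J_t,X_{J_t\cup i})-\mathbb P(A\mid J_t,X_{J_t\setminus i}).$$
Let $I$ be the largest influence, and let $\theta=\beta^2/8$. We need two estimates.

First, condition on $J_t$ and $X_{J_t}$. If $M_t>0$, then $1+\Delta_i^t/M_t$ is the density of the law of $X_i$ given $A$, for $i\notin J_t$. Pinsker's inequality and the superadditivity of relative entropy give
$$\sum_{i\notin J_t}\mathbb E\big[(\Delta_i^t)^2\mid J_t,X_{J_t}\big]\le\frac2\beta M_t^2\log\frac1{M_t}.\tag{1}$$
If $M_t=0$, the left side vanishes.

Second, for $t\le1-\beta$ we claim that
$$\sum_i\mathbb E|\Delta_i^t|^{2+2\theta}\le 2I^\theta/\beta.\tag{2}$$
Let $g\ge0$ be a function of one coordinate, with $\mathbb Eg^2=1$ and variance $v$. Since $g^2\le1/\beta$,
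$$\mathbb Eg^{2+2\theta}\le1+\theta\operatorname{Var}(g^2)\le1+\beta v/2,\qquad(\mathbb Eg)^{2+2\theta}\le1-v.$$
So the operation that averages out a coordinate with probability at least $\beta/2$, and otherwise does nothing, is a contraction from $L^2$ to $L^{2+2\theta}$. The latter norm includes the random choice. By Minkowski's inequality, this property tensorizes.

Put $u=1-\beta/2$. Given $J_u$ and $X_i$, this operation on the coordinates in $J_u\setminus i$ turns $\Delta_i^u$ into $\Delta_i^t$, and the conditional second moment of $\Delta_i^u$ is at most $I$. Hence $\mathbb E|\Delta_i^t|^{2+2\theta}\le I^\theta\,\mathbb E(\Delta_i^u)^2$. By Bessel's inequality,
$$\sum_i\mathbb E(\Delta_i^u)^2=\frac1{1-u}\,\mathbb E\sum_{i\notin J_u}(\Delta_i^u)^2\le\frac2\beta .$$
This proves (2).

Now let $\delta=\eta^{K'}$, $\varphi(m)=\log\frac2{m+\delta}$ and $\Phi(t)=\mathbb E\varphi(M_t)$. Then
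$$\Phi'(t)=\frac1{1-t}\,\mathbb E\sum_{i\notin J_t}\big(\varphi(M_t+\Delta_i^t)-\varphi(M_t)\big).$$
For $m$ and $m+\Delta$ in $[0,1]$, separating the cases $|\Delta|\le\delta/2$ and $|\Delta|>\delta/2$ gives
$$\varphi(m+\Delta)-\varphi(m)+\frac{\Delta}{m+\delta}\le\frac{\Delta^2}{(m+\delta)(m+\Delta+\delta)}\le\frac{2\Delta^2}{(m+\delta)^2}+\frac{2|\Delta|^{2+2\theta}}{\delta^3}.$$
The linear term has mean zero, and $\frac{m^2}{(m+\delta)^2}\log\frac1m\le\varphi(m)+1$.

Take $K=3K'/\theta$, so that $I^\theta\le\delta^3$. By (1) and (2), $\Phi'\le8\beta^{-2}(\Phi+1)$ on $[0,1-\beta]$. Therefore $\Phi(1-\beta)\le C\log(1/\eta)$, with $C$ independent of $K'$. We have $\varphi\ge0$, and $\varphi(m)\ge K'\log(1/\eta)$ for $m\le\delta$. Markov's inequality with $K'=10C$ completes the proof. ∎

### 3.2 Full Turnout: A Dictator or a Fixed Verdict

In this subsection there are three alternatives. The voters are independent, and each casts each of the thirteen ballots with probability at least $\beta$. We write $\varepsilon$ for the probability of a paradox.

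We consider the following *types* of outcome. The outcome has type $(i,\sigma)$ if its verdict is $\sigma R_i(e)$ on every pair $e$ with $R_i(e)\ne0$. There are also seven *fixed types*: all three pairs are tied, or a specified alternative beats both others, or a specified alternative loses to both others.

**Proposition 3.9.** *There is a type that the outcome has with probability at least $1-C\varepsilon^c$.*

For $I\subseteq V$, let $f^I$ be the random rule of the voters in $I$ obtained by drawing and fixing all other ballots. Its component $f^I_e$ depends only on the other voters' comparisons on $e$. If $|I|\le2$, then $f^I$ is transitive except with probability $\varepsilon/\beta^2$. Let $t_{i,\sigma}$ be the probability that $f^{\{i\}}$ has dictator $(i,\sigma)$.

A voter's comparisons on two different pairs take all nine joint values with probability at least $\beta$. Lemma 3.7 therefore applies to any two events that depend on different pairs.

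**Lemma 3.10.** *There is $K_1=K_1(\beta)$ such that the following holds for $0<\eta\le1/2$. If every fixed type fails with probability at least $\eta$, and $\varepsilon\le\eta^{K_1}$, then some $t_{i,\sigma}$ is at least $\eta^{K_1}$.*

*Proof.* Call a probability *large* if it is at least $\eta^K$ for some $K$ depending only on $\beta$. Finitely many such exponents arise below, and $K_1$ is chosen after all of them. A large probability thus stays large when $\varepsilon/\beta^2$ is subtracted.

Draw an arc $x\to y$ if $\mathbb P(f_{xy}\ge0)\ge\eta/2$. Every vertex has an incoming and an outgoing arc, so this digraph on three vertices is strongly connected. By Lemma 3.7, a path $x\to y\to z$ makes $\mathbb P(f_{xz}\ge0)$ large. So $\mathbb P(f_{xy}\ge0)$ is large for all six ordered pairs.

Some ordered pair has $\mathbb P(f_{xy}=1)\ge\eta/6$. Combining this event with $f_{yz}\ge0$, or with $f_{zx}\ge0$, shows that $\mathbb P(f_{xz}=1)$ and $\mathbb P(f_{zy}=1)$ are large. Repeating this, we obtain a large $\eta_1$ such that $\mathbb P(f_e=1)\ge\eta_1$ for all six ordered pairs.

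Let $\tau=\eta_1^K$, with $K$ from Lemma 3.8. Call a pair $e$ *sensitive* if some voter has influence greater than $\tau$ on $f_e$.

Suppose that two pairs, $yz$ and $zx$, are not sensitive. Exchanging the names $x$ and $y$ if necessary, assume that $\mathbb P(f_{xy}\ge0)\ge1/2$. Generate each ballot in one of three modes:

- With probability $\beta$, put $x$ strictly first and draw the comparison on $yz$ from its marginal law.
- With probability $\beta$, put $y$ strictly first and draw the comparison on $zx$ from its marginal law.
- Otherwise, draw from what remains of the law of the ballot.

Condition on the modes and on all comparisons except those drawn from marginal laws. Then $f_{xy}$ is determined, while $f_{yz}$ and $f_{zx}$ are independent. Being in the first mode is independent of the comparison on $yz$, and likewise for the second mode and $zx$. So Lemma 3.8 applies to both events $f_{yz}=1$ and $f_{zx}=1$. With probability at least $0.3$, we have $f_{xy}\ge0$ and both events have conditional probability at least $\tau$. Hence $\varepsilon\ge0.3\tau^2$, a contradiction.

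Thus two different pairs $e,e'$ are sensitive, to voters $i,j$ who may coincide. Let $I=\{i,j\}$. By Lemma 3.7, with large probability $f^I_e$ and $f^I_{e'}$ are both nonconstant and $f^I$ is transitive. Then $f^I$ has a dictator by Theorem 3.1. There are at most four possible signed dictators, so one of them has a large value of $t$. ∎

**Lemma 3.11.** *Let $|I|\le2$, and suppose that $f^I$ has dictator $(k,\sigma)$ with probability at least $r>0$. The probability that all pairs are open in $f^I$ but $(k,\sigma)$ is not its dictator is at most $3r^{-1}(\varepsilon/\beta^2)^{\beta/2}$.*

*Proof.* Let $A_e$ be the event that $f^I_e(a)=\sigma a_k$ whenever $a_k\ne0$. Let $B_e$ be the event that $e$ is open in $f^I$ and $A_e$ fails.

For different pairs $e$ and $e'$, the rule $f^I$ is not transitive on $A_e\cap B_{e'}$. Otherwise it would have a dictator by Theorem 3.1. The event $A_e$ forces this dictator to be $(k,\sigma)$, which contradicts $B_{e'}$. Lemma 3.7 now gives $(r\,\mathbb P(B_{e'}))^{2/\beta}\le\varepsilon/\beta^2$. Sum over the three pairs $e'$. ∎

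*Proof of Proposition 3.9.* Let $\eta\le1/2$ and $\varepsilon\le\eta^{K_0}$, with $K_0=K_0(\beta)$ sufficiently large. It suffices to find a type of probability at least $1-\eta$. Assume that no fixed type will do. Choose $(i,\sigma)$ to maximize $t=t_{i,\sigma}$. By Lemma 3.10, $t\ge\eta^{K_1}$.

Define an IIA rule $h$ of the voters other than $i$. Let $h_e=\pm1$ if $f^{\{i\}}_e$ is identically $\pm1$, and let $h_e=0$ if $e$ is open in $f^{\{i\}}$. By Theorem 3.1, $h$ has a paradox with probability at most $\varepsilon/\beta$. It ties all pairs with probability at least $t$.

Suppose that $h$ fails to tie all pairs with probability at least $\eta/2$. Then Lemma 3.10 applies to $h$, with $\eta'=\min(t,\eta/2)$. It gives a signed voter $(j,\sigma')$, with $j\neq i$, who is the dictator of $h^{\{j\}}$, and hence of $f^{\{i,j\}}$, with probability at least $(\eta')^{K_1}$.

Whenever $(i,\sigma)$ is the dictator of $f^{\{i\}}$, all pairs are open in $f^{\{i,j\}}$. By Lemma 3.11, outside an event of probability $\beta t/2$, the dictator of $f^{\{i,j\}}$ is then $(j,\sigma')$. In that case $i$ can be the dictator of $f^{\{i\}}$ only if $R_j$ is blank. Since $R_j$ is independent of $f^{\{i,j\}}$,
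$$t\le(1-\beta)\,t_{j,\sigma'}+\beta t/2<t,$$
which is impossible.

So all pairs are open in $f^{\{i\}}$ with probability at least $1-\eta/2$. Lemma 3.11 with $I=\{i\}$ gives $t\ge1-\eta$. The outcome has type $(i,\sigma)$ with probability at least $t$. ∎

### 3.3 Consistent Dictators ⟹ One Chain

A *selector* assigns to each set of voters either a signed member of that set or the null voter. Every chain defines a selector $U\mapsto L[U]$, whose choice does not change when unselected voters are removed. The next lemma is an approximate converse. It holds for arbitrary turnout probabilities.

**Lemma 3.12.** *Let $U,U'$ be independent turnouts and let $W=U\cup U'$. Let $d$ and $d^+$ be selectors. Let $\xi$ be the probability that $d^+(W)$ is null or lies in $U$, and yet $d(U)\ne d^+(W)$. Then some chain $L$ satisfies*
$$\mathbb P\big(d(U)\ne L[U]\big)\le6\xi^{1/3}.$$

*Proof.* Let $k$ range over the signed voters and the null voter, who is regarded as always present. Write $p_k$ for the turnout probability of $k$, and $U+k$ for $U$ with that voter added. The probability that $k$ is present in $W$ is $q_k=p_k(2-p_k)$. Define
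$$t_k=\mathbb P\big(d(U+k)=k\big),\qquad\langle s,t\rangle=\sum_kq_ks_kt_k .$$
Thus $\mathbb P(d(U)=k)=p_kt_k$. Since $U$ and $U'$ are independent and $q_k\le2p_k$,
$$
\begin{aligned}
1&=\sum_kq_k\,\mathbb P\big(d^+(W+k)=k\big)\\
&\le\sum_kq_kt_k^2+2\sum_kq_k\,\mathbb P\big(d^+(W+k)=k,\ d(U+k)\ne k\big)\le\langle t,t\rangle+4\xi .
\end{aligned}
$$

Give $k$ the weight $w_k=(2-p_k)t_k$. Give each voter her heavier sign, and let $L$ list the voters heavier than the null voter in decreasing order of weight. Then $L[U]$ is always a heaviest available choice. With $s_k=\mathbb P(L[U+k]=k)$, we get
$$\langle s,t\rangle=\mathbb E\,w_{L[U]}\ge\mathbb E\,w_{d(U)}=\langle t,t\rangle\ge1-4\xi .$$
Also $\langle s,s\rangle=\sum_k\mathbb P(L[W]=k)=1$. So the numbers $u_k=(2-p_k)s_k$ satisfy
$$\mathbb E\big[u_{L[U]}-u_{d(U)}\big]=\langle s,s\rangle-\langle s,t\rangle\le4\xi.\tag{3}$$

Number the members of $L$ as $1,\dots,r$ and the null voter as $r+1$. Then $s_k=\prod_{j<k}(1-p_j)$ and $u_k=s_k+s_{k+1}$, where $s_{r+2}=0$. All other signed voters have $u=0$. In particular the random variable in (3) is nonnegative.

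Let $k=L[U]$. If $k\le r$, let $l\le r+1$ be the next index present, and put $F=1-\prod_{k<j\le l}(1-p_j)$. If $d(U)\ne k$, then
$$u_k-u_{d(U)}\ge u_k-u_l\ge s_k-s_{l+1}\ge s_kF .$$
If $k=r+1$, the bound $u_k-u_{d(U)}\ge s_kF$ for $d(U)\neq k$ holds with $F=1$.

Let $0<\lambda<1$. Since $s_j=\mathbb P(k\ge j)$, we have $\mathbb P(s_k\le\lambda)\le\lambda$. Since $F$ is the conditional distribution function of $l$ evaluated at $l$, we have $\mathbb P(F\le\lambda)\le\lambda$. By (3), $\mathbb P(d(U)\ne L[U])\le2\lambda+4\xi/\lambda^2$. Take $\lambda=\xi^{1/3}$, or let $\lambda\to0$ if $\xi=0$. ∎

### 3.4 Three Alternatives at Any Turnout

We begin with a normalization. On any one triple, we may move mass $\alpha/2$ of the blank ballot in $\nu_i$ to abstention. This leaves the law of the ballots on that triple unchanged, and replaces $p_i$ by $(1-\alpha/2)p_i$ whatever the triple. The resulting joint law of $U$ and $R^e$ does not depend on which triple containing $e$ is used. All our estimates concern one triple or one pair at a time. After halving $\alpha$, we may therefore assume from now on that
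$$p_i\le1-\alpha\quad\text{for all }i.$$

The next lemma passes from the first participant in a chain to the first member who is not indifferent.

**Lemma 3.13.** *Let $L$ be a chain and $a=R^e$. Let $Q$ be the set of members of $L$ before the first one with $a_i\ne0$, or all of $L$ if there is none. For every event $E$ determined by $a$,*
$$\mathbb P(E)\le C\,\mathbb P\big(E,\ U\cap Q=\emptyset\big)^c .$$

*Proof.* Write $p(Q)=\sum_{i\in Q}p_i$. Given $a$, the probability that $U$ misses $Q$ is at least $\prod_{i\in Q}(1-p_i)\ge\exp(-p(Q)/\alpha)$.

If $p(Q)>\lambda$, then $a$ vanishes on the shortest prefix of $L$ whose turnout probabilities sum to more than $\lambda$. This has probability at most $\exp(-\alpha\lambda)$. With $\delta=\mathbb P(E,\,U\cap Q=\emptyset)$, we obtain
$$\mathbb P(E)\le\exp(-\alpha\lambda)+\delta\exp(\lambda/\alpha).$$
Take $\lambda=\frac\alpha2\log(1/\delta)$, or let $\lambda\to\infty$ if $\delta=0$. ∎

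**Theorem 3.14.** *In an $\alpha$-diverse electorate, suppose that $f$ has a paradox on a given triple with probability $\varepsilon$. Then there is a chain $L$ that all three pairs follow, and one of the following holds, all with error $C\varepsilon^c$:*

1. *All three pairs are described by $(L,0)$.*
2. *For some labelling $x,y,z$ of the triple and some $v=\pm1$, both $xy$ and $xz$ are described by $(L,v)$.*

*Proof.* Let $U'$ be an independent copy of the turnout, and let $W=U\cup U'$. Given $U$, the voters in $U$ satisfy the assumption of Section 3.2 with $\beta=\alpha$. Given $W$, the voters in $W$ satisfy it with $\beta=\alpha/2$, since each belongs to $U$ with probability at least $1/2$. In both cases all other ballots are blank.

By Proposition 3.9 and Jensen's inequality, we can choose types $T(U)$ and $T^+(W)$ such that the outcome fails to have each of them with overall probability at most $C\varepsilon^c$. Let $d(U)=T(U)$ if this type is a signed voter, and let $d(U)=0$ if it is fixed. Define $d^+$ from $T^+$ in the same way.

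Suppose that $d^+(W)$ is null or lies in $U$, and that $d(U)\ne d^+(W)$. Then the two types are different signed participants, or one is a signed participant and the other is fixed. Given $U$ and $W$, with probability at least $\alpha^2$ these participants vote so that no outcome has both types. Thus $\xi\le C\varepsilon^c$ in Lemma 3.12. We obtain a chain $L$ and a number $\delta= C\varepsilon^c$ such that
$$\mathbb P\big(d(U)\ne L[U],\text{ or the outcome does not have type }T(U)\big)\le\delta.\tag{4}$$

Let $E$ be the event that $L(a)\ne0$ and $f_e(a)\ne L(a)$. If $E$ holds and $U\cap Q=\emptyset$, then $L[U]$ is not indifferent on $e$ and is disobeyed, so the event in (4) occurs. By Lemma 3.13, each pair follows $L$ with error $C\delta^c$.

We next claim that there is one fixed type $T_*$ with
$$\mathbb P\big(U\cap L=\emptyset,\text{ and the outcome does not have type }T_*\big)\le C\delta^c.\tag{5}$$
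This is trivial if $\mathbb P(U\cap L=\emptyset)\le\sqrt\delta$. Otherwise condition on $U\cap L=\emptyset$, which keeps the voters independent. Draw seven configurations $R^{(1)},\dots,R^{(7)}$ independently given $U$. Let $E_k$ be the event that the outcome of $R^{(k)}$ does not have the $k$-th fixed type. By (4), $\mathbb P(\bigcap_kE_k)\le\sqrt\delta$.

Consider a voter $i\notin L$. Given her first $k-1$ ballots, she belongs to $U$ with probability at least $\alpha^6p_i$, and her next ballot is blank with probability at least $\alpha$. So the conditional law of $R_i^{(k)}$ is at least $\alpha^6$ times its marginal law. Six applications of Lemma 3.7 give $\mathbb P(\bigcap_kE_k)\ge\min_k\mathbb P(E_k)^C$. This proves (5).

Finally, if $T_*$ prescribes the verdict $v$ on $e$, apply Lemma 3.13 to the event that $L(a)=0$ and $f_e(a)\ne v$. On this event $Q=L$. By (5), $(L,v)$ describes $e$ with error $C\delta^c$. ∎

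### 3.5 Almost Transitive ⟹ Almost Clerical-Dictatorial

To compare the chains of different triples, define
$$\lambda(L,M)=\mathbb P\big(L[U]\ne0,\ L[U]\ne M[U]\big),$$
$$\kappa(L,M)=\mathbb P\big(L[U]\ne0,\ M[U]\ne0,\ L[U]\ne M[U]\big).$$
A small value of $\lambda(L,M)$ means that $L$ behaves like a prefix of $M$. Note that $D(L)\le D(M)+\lambda(L,M)$.

**Lemma 3.15.** *In parts 1–3, let all errors in the hypotheses be at most $\delta$.*

1. *If $e$ follows both $L$ and $M$, then $\kappa(L,M)\le2\delta/\alpha^2$.*
2. *If $e$ follows $L$ and is described by $(M,v)$, then $\lambda(L,M)\le2\delta/\alpha^2$.*
3. *If $e$ follows $M$ and $\lambda(L,M)\le\delta$, then $e$ follows $L$ with error $C\delta^c$.*
4. *If every proper prefix of $L$ has depth at most $t$, and $D(M)\ge t+\zeta$ with $\zeta>0$, then $\lambda(L,M)\le2\kappa(L,M)/\zeta$.*

*Proof.* For parts 1 and 2, condition on a set $U$ in the event being estimated. With probability at least $\alpha^2$, the first participants vote so that the two prescriptions for $f_e$ contradict each other.

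For part 3, note that if $L[U]=M[U]$ and this voter is not indifferent on $e$, then $L(a)=M(a)$. Now apply Lemma 3.13.

For part 4, we may assume that $L$ is nonempty. Let $L^-$ be $L$ without its last member. Let $G$ be the event that $U$ meets $M$ but misses $M\cap L^-$, and let $H$ be the event that $U$ meets $L\setminus M$. These events are independent, and $\mathbb P(G)\ge D(M)-D(L^-)\ge\zeta$. On $G\cap H$, both chains have a participant and $L[U]$ is not in $M$. Hence $\mathbb P(H)\le\kappa(L,M)/\zeta$. Finally, $\lambda(L,M)\le\kappa(L,M)+\mathbb P(H)$. ∎

Let $\varepsilon>0$ be any upper bound on $\varepsilon(f)$. Call a triple $\tau$ *good* if it satisfies the conclusion of Theorem 3.14 with error $\delta$, and fix a chain $L_\tau$ for it. By Markov's inequality, we can choose $\delta=C\varepsilon^c$ so that all but a fraction $\delta$ of the triples are good.

Call a pair *simple* if some $(L,v)$ describes it with error $\delta$. Fix such a description $(L_e,v_e)$, with $L_{yx}=L_{xy}$ and $v_{yx}=-v_{xy}$, and put $D_e=D(L_e)$. Every good triple contains at least two simple pairs. For $t\in[0,1]$ define
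$$b^t_e=\begin{cases}v_e&\text{if $e$ is simple and }D_e\le t,\\0&\text{otherwise,}\end{cases}$$
and set $b^t_{xx}=0$. This relation records the clerical decisions made by depth $t$.

Let $\ell=\lfloor\delta^{-1/C_0}\rfloor$ and $\zeta=\ell^{-8}$, where $C_0$ is a sufficiently large constant. We may assume that $\ell\ge2$, since otherwise Theorem 3.5 is trivial. In particular $4\delta/\alpha^2<\zeta$. Say that $t$ is *generic* for $\tau$ if $|t-D(L_\tau)|\ge\zeta$.

**Lemma 3.16.** *Let $\tau$ be good and let $t$ be generic for it. Then $b^t$ is a weak order on $\tau$. If $b^t$ vanishes on $\tau$, then the following also hold.*

1. *Let every proper prefix of $L$ have depth at most $t$. If one pair of $\tau$ follows $L$ with error $\delta'\ge\delta$, then all three follow it with error $C(\delta'/\zeta)^c$.*
2. *If one pair of $\tau$ is not simple, then the other two are simple and have depth greater than $t$.*

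*Proof.* By Lemma 3.15(2), every simple pair of $\tau$ has $D_e\ge D(L_\tau)-2\delta/\alpha^2$. A pair described by some $(L_\tau,v)$ also has $D_e\le D(L_\tau)+2\delta/\alpha^2$.

Suppose that $D(L_\tau)\ge t+\zeta$. Then every simple pair of $\tau$ has depth greater than $t$. So $b^t$ vanishes on $\tau$, and statement 2 holds. Statement 1 follows from parts 1, 4 and 3 of Lemma 3.15, with $M=L_\tau$.

Suppose instead that $D(L_\tau)\le t-\zeta$, and let $e$ be described by $(L_\tau,v)$. Then $D_e\le t$. If $v_e\ne v$, then $U$ misses both $L_e$ and $L_\tau$ with probability at most $2\delta$. That would give $1-D(L_\tau)\le2\delta+\lambda(L_e,L_\tau)<\zeta$, which is false. Hence $b^t_e=v$.

In case 2 of Theorem 3.14, $b^t$ therefore puts one alternative strictly first or last, so it is a weak order and does not vanish. In case 1, $b^t$ vanishes and all three pairs are simple. Statement 1 then follows from parts 2 and 3 of Lemma 3.15. ∎

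We now construct $g$. Choose $\theta\in[0,1]$ and a set $Z\subseteq S$ of *pivots*. The *levels* are the numbers $(k+\theta)/\ell$ with $0\le k<\ell$. For a level $t$ and a pivot $z$, let $\Gamma_{t,z}$ be the weak order that ranks each $x\in S$ by the value of $b^t_{xz}$. Let $B_{t,z}$ be its class $\{x:b^t_{xz}=0\}$.

The *elementary rules* for $(t,z)$ are the following. Each agrees with $\Gamma_{t,z}$ on all pairs not contained in $B_{t,z}$.

- One rule ties all of $B_{t,z}$.
- For each pivot $z'$ such that $zz'$ is simple and $D_{zz'}>t$, one rule decides the pairs in $B_{t,z}$ by the shortest prefix of $L_{zz'}$ that has depth greater than $t$.
- If $|B_{t,z}|=2$, one rule decides this pair by $f$.

Every elementary rule is transitive. Let $g$ be their lexicographic product, taken in order of increasing level and in any order within a level. By Theorem 3.2, $g$ is clerical-dictatorial, whatever the choice of $\theta$ and $Z$.

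Call $Y\subseteq S$ *clean* if all its triples are good and all levels are generic for them. Then $b^t$ is a weak order on $Y$ at every level. Say that $Z$ *resolves* a simple pair $e=xy$ if:

- **(R1)** For each level $t<D_e$, there is a simple pair $zz'$ in $Z$ with $D_{zz'}>t$ and $b^t_{xz}=0$.
- **(R2)** For each level $t$ with $b^t_e\ne0$, there is $z\in Z$ with $b^t_{xz}\ne b^t_{yz}$.

The set $S$ resolves every simple pair, as one sees by using $x$ and $y$ as pivots.

**Lemma 3.17.** *Let $e=xy$ and let $Z\cup\{x,y\}$ be clean. If $e$ is simple and resolved by $Z$, or if $Z=S$, then $\mathbb P(g_e\ne f_e)\le C\ell^{-c}$.*

*Proof.* Call a level *early* if $b^t_e=0$, and *late* otherwise. All early levels precede all late ones. At a late level, $x$ and $y$ are never both in $B_{t,z}$, and every elementary verdict on $e$ is the constant $0$ or the constant $v_e$.

At an early level, every $\Gamma_{t,z}$ ties $x$ and $y$. Each elementary verdict on $e$ is then $0$, or $f_e$, or the verdict of a prefix $L$ of some $L_{zz'}$. In the last case $b^t$ vanishes on $\{x,y,z,z'\}$, and $zz'$ follows $L$ with error $\delta$. At most two applications of Lemma 3.16(1) show that $e$ follows $L$ with error $C\ell^C\delta^c$.

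We will only use sets $Z$ with $|Z|\le\ell^2$, and we assume this bound throughout. There are then $O(\ell^5)$ elementary rules. For $C_0$ large, except with probability $1/\ell$, every nonzero early verdict on $e$ equals $f_e$. It remains to bound the probability that all early verdicts are zero and $g_e\ne f_e$.

Suppose that some chain $L$ used on $e$ has depth at least $1-1/\ell$. Then Lemma 3.13 gives $\mathbb P(L(a)=0)\le C\ell^{-c}$, and we are done. Assume from now on that there is no such chain.

Let $e$ be simple and resolved. The last level is at least $1-1/\ell$, so by (R1) it is at least $D_e$. By (R2), $g_e=v_e$ whenever all early verdicts are zero. Let $L$ be the chain supplied by (R1) at the last level below $D_e$, or the empty chain if there is no such level. Then $D(L)\ge D_e-1/\ell$, and $\lambda(L,L_e)\le1/\ell$ by Lemma 3.15(2). So $U$ meets $L_e$ and misses $L$ with probability at most $2/\ell$. It follows that
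$$\mathbb P(U\cap L=\emptyset,\ f_e\ne v_e)\le2/\ell+\delta .$$
Lemma 3.13 gives $\mathbb P(L(a)=0,\ f_e\ne v_e)\le C\ell^{-c}$, as required.

Finally, let $Z=S$ and let $e$ not be simple. All levels are early. Let $t$ be the last one. If $B_{t,x}$ contained a third alternative $z$, then Lemma 3.16(2) would show that $xz$ is simple with $D_{xz}>t$. A chain of depth greater than $1-1/\ell$ would then be used on $e$, which we have excluded. So $B_{t,x}=\{x,y\}$, and $f_e$ is itself an early verdict. If all early verdicts are zero, then $f_e=g_e=0$. ∎

*Proof of Theorem 3.5.* Choose independently a uniform $\theta$, a uniform set $Z$ of $\min(|S|,\ell^2)$ pivots, and a uniform pair $e$. Let $Y=Z\cup e$. The law of $Y$ is invariant under permutations of $S$, and a given number is within $\zeta$ of some level with probability at most $2\ell\zeta$. Hence $Y$ fails to be clean with probability at most
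$$(\ell^2+2)^3(\delta+2\ell\zeta)\le C/\ell .$$

If $Z=S$, Lemma 3.17 applies whenever $Y$ is clean. Otherwise $|Y|\ge\ell^2$. Fix $\theta$ and a clean $Y$. By symmetry, $e$ is a uniform pair in $Y$, and $Y\setminus e\subseteq Z$. We count the pairs $e$ in $Y$ that are not simple or are not resolved by $Y\setminus e$.

- The pairs that are not simple form a matching, since each triple contains two simple pairs.
- At a given level, two disjoint simple pairs of depth greater than $t$ in the same class of $b^t$ witness (R1) for each other. So the pairs in one class that fail (R1) intersect pairwise, and their number is at most the size of the class.
- At a given level, a pair that fails (R2) is consecutive in any linear order refining $b^t$ on $Y$.

The total is at most $(2\ell+1)|Y|$, which is a fraction $O(1/\ell)$ of the pairs in $Y$.

By Lemma 3.17, the expectation of $\operatorname{dist}(f,g)$ over $\theta$ and $Z$ is at most $C\ell^{-c}$. This is at most $C\varepsilon^c$ after adjusting the constants, and some choice of $\theta$ and $Z$ achieves the bound. If $\varepsilon(f)=0$, let $\varepsilon\to0$ and use the fact that there are finitely many rules. ∎

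## 4 Anonymous Rules

The long chain of Section 1.2 gives every voter a small chance of mattering, but it does not treat the voters equally. Call a rule *anonymous* if each $f_e$ is invariant under permutations of the voters. For such rules, low turnout offers no escape from paradoxes.

**Theorem 4.1.** *Consider an $\alpha$-diverse electorate of at least two voters, all with the same turnout probability and ballot law. If an anonymous IIA rule has a paradox on a given triple with probability $\varepsilon$, then its outcome on that triple has one of the seven fixed types, chosen in advance, with probability at least $1-C\varepsilon^c$.*

*Proof.* Take $L$ and $\delta=C\varepsilon^c$ from Theorem 3.14. By anonymity, the three pairs also follow every chain $M$ obtained from $L$ by permuting the voters. By Lemma 3.15(1), $\kappa(L,M)\le2\delta/\alpha^2$.

If $L$ has one member, let $M$ consist of a different voter. Then $\kappa(L,M)=D(L)^2$.

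If $L$ has at least two members, let $M$ list the same voters in reverse order. Split $L$ into two parts, each containing at least a third of its members. Each part has depth at least $D(L)/3$, and $L[U]\ne M[U]$ whenever $U$ meets both parts. Hence $\kappa(L,M)\ge D(L)^2/9$.

In both cases, and trivially if $L$ is empty, $D(L)\le C\sqrt\delta$. So $L(R^e)=0$ on all three pairs except with probability $C\sqrt\delta$. The descriptions in Theorem 3.14 then give the fixed type. ∎
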